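# Range Stability of Quantized Federated Learning under Adaptive Client Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—In wireless federated learning (FL), clients often save uplink energy by rounding their models stochastically to a grid scaled by the largest absolute weight, called the range. Existing designs treat the range as given or bounded. However, rounding errors can enlarge later ranges, which enlarge later rounding errors. This paper determines when this loop is stable, in terms of the load $\Lambda=\sum_i w_i^2/(2^{q_i}-1)^2$ of aggregation weights $w_i$ and quantization levels $q_i$. Consider losses of large dimension $Z$, condition number $\kappa$ and contraction $\delta$ per round, with between $1/\delta$ and $Z$ channels. We prove that the largest load that is safe for all quadratic losses is $\Theta(\delta/\min\{Z,\ln Z+\kappa\ln M\})$, where $M$ is the number of participant sets among which the server chooses after seeing the model. For general smooth strongly convex losses it is $\Theta(\delta/Z)$. Hence, under channel-based scheduling, least squares tolerates a load of order $Z/\ln Z$ times the known guarantee, while a model-dependent choice between two clients can already destroy stability. We also give one squared hinge loss on which every policy with too few bits makes the range grow exponentially.

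## I. Introduction

Federated learning (FL) lets mobile devices train a common model while their data stay on the devices [1]. Over a wireless network, every participant uploads a model in every round, so the number of bits per weight strongly affects both latency and energy.

Model quantization is a simple way to reduce this number. A client measures the range of its model and rounds each weight stochastically to a uniform grid spanning that range. Han et al. [2] combined this quantizer with client scheduling and let the level vary over both rounds and clients. The range appears in their convergence bound, their long-term error constraint and their formula for the level, always as an input.

The range, however, is also an output. Rounding errors enter the global model, local training mixes them across coordinates, and the resulting range sets the size of the next errors. A scheduler that looks at the model closes a second loop, because it can react to these errors. We therefore ask how many bits keep the range bounded, and whether the answer depends on how clients are scheduled.

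### A. Related Works

Many analyses exclude the loop by assumption. For instance, [3] assumed a uniform bound on all local weights, and [4] assumed bounded quantization scales. Stochastic rounding on a fixed grid was studied in [5]. More recently, [6] showed that the eigenbasis of a quadratic loss can decide whether rounding errors sustain themselves. On a fixed grid, however, the errors cannot change the spacing.

Compressed-iterate theory does cover the loop. For an unbiased compressor with variance at most $\omega\|\theta\|^2$, [7] proved boundedness when $\omega=O(1/\kappa)$ and observed divergence numerically under sparsification. The condition was improved and extended to many clients in [8]. For sparsified models, [9] dropped the condition, but its bound contains the norms of the iterates. The quantizer of [2] admits $\omega=Z/(4(2^q-1)^2)$, with which the condition of [8] reads $\Lambda=O(\delta/Z)$. One can also change the algorithm, by quantizing differences [8], [10] or rotating the model before rounding [11]. Our subject is the unmodified quantizer.

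Several of our tools are borrowed. The moment recursion uses an inequality of Rio [12], in the manner of work on random matrix products [13]. A logarithmic price for selecting among $M$ options is familiar from adaptive data analysis [14]. The converses use the variance identity of the Wright–Fisher chain [15], Ballantine's observation that rotations are products of positive definite matrices [16], and the margin potential of the perceptron proof [17].

To our knowledge, no earlier work shows whether the factor $Z$ is necessary for this quantizer, or relates its stability to client scheduling.

### B. Contributions

This paper finds the critical load up to absolute constants.

- For heterogeneous quadratic losses with mini-batches and arbitrarily adaptive levels, we replace the factor $Z$ by $\ln(CZ)+\kappa\ln M$, where $C$ is the number of channels. The root-mean-square range is then at most twice the range bound of unquantized FL.
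- We prove matching converses, with almost sure exponential divergence. Both $\ln Z$ and $\kappa\ln M$ are necessary for quadratic losses, up to the cap $Z$. For general strongly convex losses, $Z$ is necessary even when scheduling ignores the model.
- We construct one squared hinge loss that no choice of participants and levels can stabilize when bits are scarce.

Section II sets up the FL process, and Section III gives sufficient conditions for stability. Section IV defines the critical load, which Section V determines. Section VI evaluates the bounds in an example, and Section VII concludes.

## II. Federated Learning with Range-Scaled Quantization

### A. Training Process

We use the process of [2], with $U$ clients, $C$ channels and a model in $\mathbb R^Z$, $Z\ge3$. The initial model $\theta^0$ is fixed. Round $n$ has three steps.

*1) Decision:* The server chooses a probability vector $w^n$ of aggregation weights, whose support $\mathcal U^n$ has at most $C$ clients. It also chooses integer levels $q_i^n\ge1$, and we write $s_i^n=2^{q_i^n}-1$. In [2], the weights are proportional to the participants' dataset sizes.

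*2) Local updating:* Each participant starts from $\theta_i^{n,0}=\theta^{n-1}$ and computes
$$\theta_i^{n,m+1}=\theta_i^{n,m}-\eta\nabla F_i(\theta_i^{n,m},\xi_i^{n,m}),\qquad m=0,\dots,\tau-1,$$
where $\xi_i^{n,m}$ is a mini-batch.

*3) Uploading and aggregation:* The server forms $\theta^n=\sum_i w_i^nQ_{s_i^n}(\theta_i^{n,\tau})$.

The *range* and the *load* of round $n$ are
$$R_n=\max_{i\in\mathcal U^n}\|\theta_i^{n,\tau}\|_\infty,\qquad \Lambda_n=\sum_{i\in\mathcal U^n}\Big(\frac{w_i^n}{s_i^n}\Big)^2. \tag{1}$$
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_z$ is the $z$-th coordinate vector.

### B. Quantization Method

Let $r=\|\theta\|_\infty$. The quantizer $Q_s$ rounds each coordinate to one of the two adjacent multiples of $r/s$, with probabilities that preserve its mean. The random choices are independent across coordinates, clients and rounds, and $Q_s(0)=0$.

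**Lemma 1.** *Let $\hat x$ be the rounded value of a coordinate $x$. Then $|\hat x|\le r$, and $\hat x=x$ if $x\in\{0,\pm r\}$. Moreover,*
$$|\hat x-x|\le \frac rs,\qquad \operatorname{Var}\hat x\le\frac{r^2}{4s^2},\qquad \mathbb E\hat x^2\ge\frac{r|x|}{s}.$$

*Proof:* The last claim follows from $\hat x^2\ge(r/s)|\hat x|$ and $\mathbb E|\hat x|\ge|x|$. The others are immediate. ∎

Thus rounding alone never increases the range. Any growth comes from its interaction with local training.

## III. Stability Analysis

In this section, we bound the range by comparing the quantized process with an unquantized one.

### A. Assumptions and Definitions

**Assumption 1.** There are finitely many mini-batch losses, each $\mu$-strongly convex and $L$-smooth. Moreover, $\kappa=L/\mu\ge2$ and $\eta\tau L\le1$.

Put $\delta=\eta\tau\mu\le1/\kappa$, $\rho=(1-\eta\mu)^\tau$ and $\rho_L=(1-\eta L)^\tau$. A gradient step is $(1-\eta\mu)$-Lipschitz, and
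$$4^{-\delta}\le1-\delta\le\rho\le1-\tfrac34\delta,\qquad \rho-\rho_L\le(\kappa-1)\delta. \tag{2}$$

**Assumption 2.** The rounding randomness is independent of the external randomness $\mathcal E$, which comprises all channel states, mini-batches and random seeds of the server. The decision of round $n$ is a function of $\mathcal E$ and the rounding outcomes of earlier rounds. We denote this information by $\mathcal F_{n-1}$.

**Definition 1.** A policy is *$M$-ary* if each $w^n$ is taken from a list of at most $M$ vectors that is determined by $n$ and $\mathcal E$. The choice within the list and the choice of levels may use all of $\mathcal F_{n-1}$.

Full participation, random sampling and purely channel-based scheduling have $M=1$. With weights proportional to dataset sizes, every policy is $2^U$-ary.

**Definition 2.** The *reference run* $\phi^n,\phi_i^{n,m}$ uses the same initial model, weights and mini-batches without quantization. The number $B$ is any deterministic bound on all $\|\phi_i^{n,\tau}\|_\infty$.

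Such a bound always exists. Let $G_0=\max_{i,\xi}\|\nabla F_i(0,\xi)\|$. The ball about $0$ of radius $\max\{\|\theta^0\|,G_0/\mu\}$ is invariant under gradient steps and averaging. Hence no policy is unstable without quantization.

### B. Results

We first record the known type of guarantee, which is the argument of [8] in our notation.

**Lemma 2.** *If $\Lambda_n\le\delta/Z$ for all $n$, then $\mathbb ER_n^2\le4B^2$ for all $n$.*

*Proof:* Let $a_n^2=\mathbb E\|\theta^n-\phi^n\|^2$. We have $R_n\le B+\|\theta^{n-1}-\phi^{n-1}\|$ and $\rho^2\le1-\delta$. Lemma 1 then gives $a_n^2\le(1-\delta)a_{n-1}^2+\frac\delta4(B+a_{n-1})^2$. Since $a_0=0$, induction yields $a_n\le B$. ∎

This argument allows the errors of all $Z$ coordinates to gather in one coordinate. Quadratic losses cannot gather them without help from the scheduler.

**Theorem 1.** *Let all mini-batch losses be quadratic, let the policy be $M$-ary, and put $p=2\ln(CZ)+4\kappa\ln M$. If $\Lambda_n\le\Lambda\le\delta/(13p)$ for all $n$, then for all $n$*
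$$(\mathbb ER_n^p)^{1/p}\le2B,\qquad \mathbb E\|\theta^n-\phi^n\|_\infty^2\le\frac{13p\Lambda}{\delta}B^2. \tag{3}$$

*Proof:* See Appendix A. ∎

The Hessians in Theorem 1 need not commute, and the clients' minimizers may differ arbitrarily. The bounds are uniform in time, so they control the range that is left unspecified in [2].

## IV. Problem Formulation

We now ask how far these conditions can be relaxed. Fix $Z,C,M,\mu,L,\eta$ and $\tau$. An *instance* consists of finitely many clients, an initial model and an $M$-ary policy satisfying Assumptions 1 and 2. The critical load is the value of
$$\textbf{P1:}\quad \sup\ \Lambda\qquad\text{s.t.}\quad \sup_n\mathbb ER_n<\infty\ \text{ for every instance with }\Lambda_n\le\Lambda\text{ for all }n.$$
We denote it by $\Lambda^*_{\rm cvx}$, and by $\Lambda^*_{\rm quad}$ when only quadratic losses are allowed. One more bit for every client divides the load by at least four. Solving **P1** up to a constant factor therefore determines the worst-case level up to a constant number of bits.

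## V. Problem Solution

Section III bounds the critical load from below. To bound it from above, we alternate a phase in which rounding amplifies the model with a phase in which local training reshapes it.

We twice use the following fact. If a bounded random variable satisfies $S\ge r>0$, then
$$\mathbb E\frac1S=\frac1{\mathbb ES}+\frac{\mathbb E[(S-\mathbb ES)^2/S]}{(\mathbb ES)^2}\le\frac1{\mathbb ES}\Big(1+\frac{\operatorname{Var}S}{r\,\mathbb ES}\Big). \tag{4}$$

### A. Amplification by Rounding

**Lemma 3.** *Let $K$ clients with loss $\frac\mu2\|\theta\|^2$, weights $1/K$ and a common value $s$ participate for $K$ rounds, starting from $\theta\ne0$. Write the resulting model as $\rho^K\theta'$. Then*
$$\mathbb E\|\theta'\|^{-2}\le\frac{4s}{\|\theta\|_\infty\|\theta\|_1}.$$

*Proof:* The quantizer commutes with positive scaling, so we drop the factor $\rho$ in each round. By Lemma 1, the range then stays equal to $r=\|\theta\|_\infty$. Each coordinate stays in its initial grid cell $[a,b]$, and the coordinates evolve independently.

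Let $v(x)=(x-a)(b-x)$ be the rounding variance. Averaging $K$ roundings preserves $\mathbb Ex$ and multiplies $\mathbb Ev(x)$ by $1-1/K$. Since $x^2+v(x)$ is affine, a coordinate that starts at $x$ ends with second moment
$$x^2+v(x)-(1-1/K)^Kv(x)\ge\tfrac12\mathbb E\hat x^2\ge\frac{r|x|}{2s}.$$
Hence $S=\|\theta'\|^2$ has $\mathbb ES\ge r\|\theta\|_1/(2s)$. Also $S\ge r^2$ and $\operatorname{Var}S\le\sum_z\mathbb E(\theta'_z)^4\le r^2\mathbb ES$. Now (4) gives $\mathbb E[1/S]\le2/\mathbb ES$. ∎

Rounding therefore amplifies any model whose shape ratio $\|\theta\|_\infty\|\theta\|_1/\|\theta\|^2$ is much larger than $s$.

### B. Reshaping by Local Training

It remains to produce a large shape ratio while losing only a constant factor in norm. We work in the span $\mathbb R^d$ of the first $d$ coordinates and reach a ratio of order $\sqrt{D'}$ in three cases.

*Case 1:* The losses are quadratic, $M=1$, $d=Z$ and $D'=\ln Z$.

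*Case 2:* The losses are quadratic, $d=1+k\ell\le Z$ and $D'=k\ell$, for positive integers with $k\le\kappa$ and $2^\ell\le M$.

*Case 3:* One loss is not quadratic, $M=1$ and $d=D'=Z$.

**Lemma 4.** *There is an absolute constant $c_1$ with the following property. In each case, there are finitely many clients and an $M$-ary schedule of fixed length at most $c_1/\delta$, with one participant per round. At every sufficiently high level, this schedule takes each nonzero $\theta\in\mathbb R^d$ to a model $\tilde\theta\in\mathbb R^d$ with*
$$\mathbb E\frac1{\|\tilde\theta\|_\infty\|\tilde\theta\|_1}\le\frac{c_1}{\sqrt{D'}\,\|\theta\|^2}. \tag{5}$$
*All losses are minimized at $0$, and gradients are exact. In Case 2, every model-dependent decision selects a listed client with the smallest local loss.*

*Proof:* See Appendix B. ∎

### C. Critical Load

**Theorem 2.** *There are absolute constants $c_0,Z_0$ such that, if $Z\ge Z_0$ and $1/\delta\le C\le Z$, then for every $M\ge1$*
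$$\frac{\delta}{52D}\le\Lambda^*_{\rm quad}\le\frac{c_0\delta}{D},\qquad D=\min\{Z,\ \ln Z+\kappa\ln M\}, \tag{6}$$
$$\frac\delta Z\le\Lambda^*_{\rm cvx}\le\frac{c_0\delta}{Z}. \tag{7}$$
*Both upper bounds are witnessed by instances with $\liminf_n n^{-1}\ln R_n>0$ almost surely.*

*Proof:* The lower bounds follow from Lemma 2 and Theorem 1, since $p\le4(\ln Z+\kappa\ln M)$.

For the upper bounds, we first select a case. Use Case 3 for (7), and Case 1 for (6) with $M=1$. For (6) with $M\ge2$, put
$$k=\min\{\lfloor\kappa\rfloor,Z-1\},\qquad \ell=\min\{\lfloor\log_2M\rfloor,\lfloor(Z-1)/k\rfloor\}.$$
Then $k\ell\ge\frac14\min\{Z,\kappa\ln M\}$. Whichever of Cases 1 and 2 has the larger $D'$ satisfies $D'\ge D/5$, and we use that case. In every situation $D'\ge\ln Z$.

Start from $\theta^0=e_1$. A cycle consists of the schedule of Lemma 4, with fresh randomness, followed by that of Lemma 3 with $K=\lceil1/\delta\rceil\le C$. By (2), $\rho^{-2K}\le4^3$. A cycle from $\theta$ to $\theta^+$ therefore satisfies
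$$\mathbb E\|\theta^+\|^{-2}\le\frac{c_2s}{\sqrt{D'}}\|\theta\|^{-2},\qquad c_2=256c_1.$$
Take the largest $s=2^q-1$ with $s\le\sqrt{D'}/(4c_2)$. It exists when $Z_0$ is large, and $s\ge\sqrt{D'}/(12c_2)$. The amplification rounds have load $1/(Ks^2)\le144c_2^2\delta/D'$. We take the level of the reshaping rounds high enough to obey the same bound.

After $j$ cycles, $\mathbb E\|\theta\|^{-2}\le4^{-j}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|\theta\|^2\ge2^j$ after cycle $j$ for all large $j$. Finally, $R_{n+1}\le\|\theta^n\|\le\sqrt ZR_n$ and the cycle length is fixed. Exponential growth thus extends to $R_n$ in all rounds. ∎

***Remark 1:*** *Adapting the levels to the model does not change the order of the critical load, but adapting the schedule does. If $\ln Z\le\kappa\le Z$, passing from $M=1$ to $M=2$ lowers $\Lambda^*_{\rm quad}$ by a factor of order $\kappa/\ln Z$.*

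***Remark 2:*** *With $K\le Z$ equally weighted participants, quadratic losses are stable once $2^q-1\ge\sqrt{52D/(K\delta)}$. For fixed $U$ and $\kappa$, the dimension therefore costs only $\frac12\log_2\ln Z+O(1)$ bits under any scheduler of the type in [2]. Lemma 2 asks for $\frac12\log_2Z+O(1)$ bits.*

### D. Instability under Every Policy

The converses above choose both the losses and the policy. We now fix one loss and let the server choose the policy. Put $Z'=Z-1$, and take $y,\gamma>0$ with $Z'y^2\le1/4$ and $\gamma\le y/4$. Let $\mathcal X$ consist of the $2Z'$ samples $\gamma e_1\pm(e_z-ye_1)$, $2\le z\le Z$. Every client uses exact gradients of
$$F(\theta)=\frac\mu2\|\theta\|^2+\frac{L-\mu}{6}\sum_{x\in\mathcal X}\big(-\langle x,\theta\rangle\big)_+^2, \tag{8}$$
and $\theta^0=e_1$. All participants then have the same local model $\theta^{n,\tau}$. Define $u=(1,y,\dots,y)$ and $Y_n=\langle u,\theta^{n,\tau}\rangle$.

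**Lemma 5.** *The loss (8) is $\mu$-strongly convex and $L$-smooth, and $0<R_n\le Y_n\le(1+Z'y)R_n$. Suppose that*
$$\sum_i(w_i^n)^2\operatorname{dist}(y,\mathbb Z/s_i^n)^2\ge16\gamma^2. \tag{9}$$
*Then, with $\nu=(\kappa-1)\delta Z'\gamma^2/7$,*
$$\mathbb E[Y_{n+1}\mid\mathcal F_{n-1}]\ge\rho(1+\nu)Y_n,\qquad \mathbb E[Y_{n+1}^{-1}\mid\mathcal F_{n-1}]\le\frac{1+\Lambda_n/13}{\rho(1+\nu)}\,Y_n^{-1}. \tag{10}$$

*Proof:* See Appendix C. ∎

Condition (9) says that the clients' grids miss the ratio $y$. One value of $y$ is missed at all levels simultaneously, which gives the next result.

**Theorem 3.** *Let $Z\ge10$ and $\kappa\ge4000$. There are $y,\gamma$, depending only on $Z$ and $\kappa$, for which the following holds on the loss (8). Under every policy with*
$$\sum_i(w_i^n)^2\min\Big\{1,\frac{Z-1}{(s_i^n)^2}\Big\}\ge\frac{4000}{\kappa}\quad\text{for all }n, \tag{11}$$
*we have $\mathbb ER_n\ge c(1+\delta)^n$ for some $c>0$. If also $\Lambda_n\le\delta$ for all $n$, then $R_n$ grows exponentially almost surely.*

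*Proof:* Let $y=2^{-j}/3$, with the least integer $j\ge2$ such that $Z'y^2\le1/4$. Then $1/(4\sqrt{Z'})\le y\le1/12$.

Consider $s=2^q-1$. If $q\ge j$, then $sy=2^{q-j}/3-y$ is at distance at least $1/4$ from $\mathbb Z$. If $q<j$, then $sy<1/6$, so the grid point nearest to $y$ is $0$. In both cases
$$\operatorname{dist}(y,\mathbb Z/s)\ge\tfrac14\min\{1/\sqrt{Z'},\,1/s\}.$$
Thus (11) implies (9) with $16\gamma^2=250/(\kappa Z')$, and $\kappa\ge4000$ ensures $\gamma\le y/4$.

For this choice $\nu\ge2.2\delta$, and hence $\rho(1+\nu)\ge1+\delta$. The first part of (10) gives growth in expectation. If $\Lambda_n\le\delta$, the second part makes $\mathbb E[1/Y_n]$ decay geometrically, and the Borel–Cantelli lemma applies as before. ∎

A latency constraint with bounded uplink rates imposes a cap $s_i^n\le\bar s$. Since $\sum_i(w_i^n)^2\ge1/C$, condition (11) holds for *all* feasible policies once $\kappa\ge4000C$ and $\bar s^2\le\kappa(Z-1)/(4000C)$. No policy then meets the long-term quantization error constraint C7 of [2] in expectation.

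## VI. Numerical Example

This section evaluates the proved bounds and involves no simulation. Take ten clients and $Z=576778$, the sizes of the CIFAR-10 experiment in [2]. All clients participate with equal weights and $q=10$. Let $\kappa=10^4$ and $\eta\tau L=1/2$, so that $\delta=5\times10^{-5}$ and $\Lambda_n<9.6\times10^{-8}$.

**Quadratic losses.** Here $p<31.2$ and $\delta/(13p)>1.2\times10^{-7}$. By Theorem 1, every quadratic instance has $\mathbb ER_n^2\le4B^2$. Lemma 2 would require $q=16$ for the same conclusion.

**Squared hinge loss.** Take $y=1/2046$ and $\gamma=y/(4\sqrt{10})$. Then $Z'y^2<0.14$, condition (9) holds with equality, and $\nu>1.22\delta$. By (10), the range diverges exponentially almost surely.

Removing the positive part from (8) gives a ridge regression loss that satisfies Assumption 1. With the same samples, learning rate and ten-bit quantizer, ridge regression is therefore stable and the squared hinge loss is not.

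## VII. Conclusion

This paper has determined, up to absolute constants, the worst-case load at which range-scaled model quantization loses stability. The dimension factor is $Z$ for smooth strongly convex losses and $\min\{Z,\ln Z+\kappa\ln M\}$ for quadratic losses. The freedom given to the scheduler thus has a price in quantization bits.

The constants $c_0$ and $Z_0$ are large and have not been optimized. The converses in Theorem 2 use a large pool of clients and $\lceil1/\delta\rceil$ simultaneous participants. The exact threshold for a small pool or for fewer channels remains open, as do guarantees for nonconvex losses.

## Appendix

### A. Proof of Theorem 1

We use the following inequality [12, Prop. 2.1]. If $p\ge2$, $X,Y\in L^p$ and $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2. \tag{12}$$

Condition on $\mathcal E$, so that all Hessians and lists are deterministic. Put
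$$\varepsilon^n=\theta^n-\phi^n,\qquad \sigma_n=\sup_{\|v\|=1}\|\langle v,\varepsilon^n\rangle\|_{L^p},$$
where the supremum is over deterministic vectors. Then $\sigma_0=0$.

Because the losses are quadratic, $\theta_i^{n,\tau}-\phi_i^{n,\tau}=A_i\varepsilon^{n-1}$, where $A_i$ is a deterministic product of $\tau$ matrices $I-\eta H$. Each factor equals $(1-\eta L)I+\eta(LI-H)$, and $\|LI-H\|\le L-\mu$. Expanding the product gives
$$A_i=\rho_LI+E_i,\qquad\|E_i\|\le\rho-\rho_L.$$

A maximum of $N$ absolute values has $L^p$ norm at most $N^{1/p}$ times the largest individual norm. At most $MC$ clients occur in the list of round $n$, and $(MCZ)^{1/p}\le\sqrt e$. Hence
$$\|R_n\|_{L^p}\le B+\Big\|\max_{i,z}|\langle A_i^\top e_z,\varepsilon^{n-1}\rangle|\Big\|_{L^p}\le B+\sqrt e\,\sigma_{n-1}. \tag{13}$$

Fix a unit vector $v$, and let $X=\langle v,\sum_iw_i^nA_i\varepsilon^{n-1}\rangle$. The scheduler affects only the part involving $E_i$:
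$$|X|\le\rho_L|\langle v,\varepsilon^{n-1}\rangle|+\max_{w\text{ listed}}\Big|\Big\langle\sum_iw_iE_i^\top v,\varepsilon^{n-1}\Big\rangle\Big|.$$
Since $M^{1/p}\le e^{1/(4\kappa)}\le1+1/(4\kappa-1)$, the bounds (2) give
$$\|X\|_{L^p}\le\big[\rho+(M^{1/p}-1)(\rho-\rho_L)\big]\sigma_{n-1}\le(1-\delta/2)\sigma_{n-1}. \tag{14}$$

Given $\mathcal F_{n-1}$, the difference $\langle v,\varepsilon^n\rangle-X$ is a sum of independent centered terms indexed by $(i,z)$. The term $(i,z)$ is bounded by $|v_z|w_i^nR_n/s_i^n$. Applying (12) to one term at a time yields
$$\mathbb E\big[|\langle v,\varepsilon^n\rangle|^p\mid\mathcal F_{n-1}\big]\le(X^2+p\Lambda R_n^2)^{p/2}.$$
Take expectations and use the triangle inequality in $L^{p/2}$. With (13), (14) and $\delta\le1/2$, we obtain
$$\sigma_n^2\le(1-\tfrac78\delta)\sigma_{n-1}^2+p\Lambda(B+\sqrt e\,\sigma_{n-1})^2.$$

Let $\bar\sigma^2=32p\Lambda B^2/(7\delta)$. Then $e\bar\sigma^2\le13p\Lambda B^2/\delta\le B^2$, so induction gives $\sigma_n\le\bar\sigma$ for all $n$. The first claim follows from (13). The second follows because $\|\varepsilon^n\|_\infty$ has $L^p$ norm at most $Z^{1/p}\sigma_n\le\sqrt e\,\bar\sigma$. Both bounds are deterministic, so they survive averaging over $\mathcal E$. ∎

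### B. Proof of Lemma 4

Let $t=\lceil3/(\kappa\delta)\rceil$, so that $t\le4/(\kappa\delta)$ and $\eta\tau t\ge3/L$. A *move* schedules a single participant in each of $t$ consecutive rounds. We use at most $J+\kappa$ moves, for an absolute constant $J$, and hence at most $(2J+4)/\delta$ rounds.

All maps below are positively homogeneous. We therefore suppress a factor $1-\eta\mu$ in each gradient step. By (2), the product of these factors is at least $4^{-(2J+4)}$. We ignore rounding until the last step.

*1) Symmetric matrices.* Call a symmetric matrix $S$ admissible if its spectrum lies in $[1/4,1]$. The quadratic loss $\frac12\theta^\top H\theta$ with
$$H=\eta^{-1}\big(I-(1-\eta\mu)S^{1/(t\tau)}\big)$$
applies $S$ in one move. The eigenvalues of $H$ lie between $\mu$ and $\mu+\ln4/(\eta\tau t)\le\mu+L/2\le L$. Matrices on $\mathbb R^d$ are extended by the identity on the other coordinates.

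*2) Rotations.* In the plane, let $S=\operatorname{diag}(1,1/2)$, and let $S_\vartheta$ be its conjugate by the rotation through $\vartheta$. Take the polar decomposition $SS_\vartheta=O_\vartheta P_\vartheta$. Then $O_\vartheta$ is a rotation and $P_\vartheta$ is admissible. Hence
$$\tfrac14O_\vartheta=S\,S_\vartheta\,\big(\tfrac14P_\vartheta^{-1}\big)$$
is a product of three admissible matrices.

The angle of $O_\vartheta$ is continuous in $\vartheta$ and vanishes at $0$. It is nonzero at $\pi/4$, where $SS_\vartheta$ is not symmetric. So there is an absolute integer $J_0$ such that every planar rotation equals $O_\vartheta^{J_0}$ for some $\vartheta$.

In a suitable orthonormal basis, every $O\in SO(d)$ is a direct sum of planar rotations and at most one fixed axis. On that axis we use $\frac14=1\cdot1\cdot\frac14$. Thus $J=3J_0$ moves apply $4^{-J_0}O$.

The schedule begins by applying a random rotation, drawn independently of the model. By homogeneity, let the rotated model be a unit vector $x=(x_1,x')$. A second stage takes $x$ to $\tilde x$, and we put $G(x)=\|\tilde x\|_\infty\|\tilde x\|_1$.

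*3) The second stage.*

*Case 1:* We do nothing, so $G(x)=\|x\|_\infty\|x\|_1\ge1$.

*Case 2:* Split the coordinates $2,\dots,d$ into $k$ blocks of size $\ell$. Put $\beta=(k\ell)^{-1/2}$ and $\alpha=1/(2t\tau)$. For each block $I$ and each $\varsigma\in\{\pm1\}^I$, include a client with loss
$$\frac\mu2\|\theta\|^2+\frac{\alpha(1-\eta\mu)}{2\eta}\sum_{z\in I}(\varsigma_z\theta_z-\beta\theta_1)^2.$$
The Gram matrix of these linear forms has norm $1+\ell\beta^2\le2$. The Hessian therefore has norm at most $\mu+L/3\le L$.

In move $j$, the list consists of the $2^\ell$ clients of block $j$. In each round, the server selects $\varsigma_z=\operatorname{sgn}(\theta_1)\operatorname{sgn}(\theta_z)$, with $\operatorname{sgn}0=1$. This client has the smallest loss on the list. Each gradient step then acts on absolute values by the fixed nonexpansive linear map
$$|\theta_z|\leftarrow(1-\alpha)|\theta_z|+\alpha\beta|\theta_1|\quad(z\in I),\qquad |\theta_1|\leftarrow\Big(1-\frac\alpha k\Big)|\theta_1|+\alpha\beta\sum_{z\in I}|\theta_z|.$$

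Both $(1-\alpha)^{t\tau}$ and $(1-\alpha/k)^{kt\tau}$ are at least $1/2$, so every coordinate always keeps at least half its initial magnitude. The move for block $I$ adds at least $\frac\beta4\sum_{z\in I}|x_z|$ to $|\theta_1|$, and at least half of this remains at the end. Therefore
$$|\tilde x_1|\ge\frac\beta8\|x\|_1,\qquad\|\tilde x\|_1\ge\frac12\|x\|_1,\qquad G(x)\ge\frac{\|x\|_1^2}{16\sqrt{k\ell}}.$$

*Case 3:* Let $P$ be the projection onto the cone $\mathcal K=\{x:x_1\ge\|x'\|\}$. Use one move of the client with loss
$$\frac\mu2\|\theta\|^2+\frac{\alpha(1-\eta\mu)}{2\eta}\operatorname{dist}(\theta,\mathcal K)^2,\qquad(1-\alpha)^{t\tau}=\tfrac12.$$
This loss is $\mu$-strongly convex, and it is $L$-smooth because $\alpha/\eta\le L/3$. A step moves $x$ a fraction $\alpha$ of the way to $Px$ and leaves $Px$ unchanged. Hence $\tilde x=(x+Px)/2$ and $G(x)\ge\|\tilde x\|^2\ge1/4$.

If $|x_1|\le1/5$, then $Px=\frac12(x_1+\|x'\|)(1,x'/\|x'\|)$. In that event $\tilde x_1=(3x_1+\|x'\|)/4\ge1/11$ and $\|\tilde x\|_1\ge\|x'\|_1/2\ge\frac25\|x\|_1$.

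*4) Averaging.* Let $x=g/\|g\|$ for a standard Gaussian vector $g\in\mathbb R^d$. Each of the events
$$\|g\|^2\le2d,\qquad\|g\|_1\ge d/2,\qquad|x_1|\le1/5,\qquad\|g\|_\infty\ge\sqrt{\ln d}$$
fails with probability $O(1/d)$. The first two bounds follow from Chebyshev's inequality, and the third from $\mathbb Ex_1^2=1/d$. The fourth follows from independence and $\Pr(|g_1|\ge\sqrt{\ln d})=\Omega(1/\sqrt{d\ln d})$.

When all four events hold, step 3 gives $G(x)=\Omega(\sqrt{D'})$. For every unit vector it gives $G(x)=\Omega(1/\sqrt d)$. Since $D'\le d$, we conclude that $\mathbb E[1/G(x)]=O(1/\sqrt{D'})$.

In all three cases, $(O,v)\mapsto1/G(Ov)$ is continuous on the compact product of $SO(d)$ and the unit sphere. Apply the uniform law of large numbers to independent Haar rotations. It yields a finite family whose average satisfies twice the above bound, simultaneously for all unit $v$. We draw the rotation uniformly from this family, so finitely many clients suffice.

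*5) Rounding.* Each local map is nonexpansive and fixes $0$. In the second stage of Case 2, we apply this fact to the map on absolute values. A rounding moves a vector by at most $\sqrt Z/s$ times its norm. After $T$ rounds, the vector of absolute values is therefore within $((1+\sqrt Z/s)^T-1)\|\theta\|$ of its unrounded counterpart.

The unrounded output has norm at least a fixed positive multiple of $\|\theta\|$. For all sufficiently large $s$, rounding thus reduces $\|\tilde\theta\|_\infty\|\tilde\theta\|_1$ by at most a factor of two, uniformly in $\theta$ and the rotation. Coordinates outside $\mathbb R^d$ remain zero. Restoring the suppressed absolute constants gives (5). ∎

### C. Proof of Lemma 5

Put $\lambda=(L-\mu)/3$, $a=y-\gamma$ and $b=y+\gamma$. The samples are $e_z-ae_1$ and $be_1-e_z$, and each satisfies $\langle x,u\rangle=\gamma$. The absolute row sums of their Gram matrix are at most $2+2Z'b^2<3$. This proves $L$-smoothness, and strong convexity is clear. A gradient step is
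$$\theta^+=(1-\eta\mu)\theta+\eta\lambda\sum_{x\in\mathcal X}(-\langle x,\theta\rangle)_+\,x.$$

*1) The first coordinate is the range.* Let $\mathcal C=\{\theta:\theta_1>0,\ 0\le\theta_z\le\theta_1\text{ for all }z\}$. For $\theta\in\mathcal C$,
$$\theta_1^+\ge(1-\eta\mu-\eta\lambda Z'a^2)\theta_1\ge(1-\eta\mu-\eta\lambda/4)\theta_1>0.$$
For $z\ge2$, the value
$$\theta_z^+=(1-\eta\mu)\theta_z+\eta\lambda(a\theta_1-\theta_z)_+-\eta\lambda(\theta_z-b\theta_1)_+$$
is nondecreasing in $\theta_z$. It therefore lies between $0$ and $(1-\eta\mu-\eta\lambda(1-b))\theta_1$. Since $b\le5/8$, we get $\theta^+\in\mathcal C$.

Rounding and averaging preserve both $\mathcal C$ and the first coordinate. Hence $R_n=\langle e_1,\theta^{n,\tau}\rangle$, which gives the stated bounds on $Y_n$.

*2) Violations increase the potential.* Let $N(\theta)=\sum_x(-\langle x,\theta\rangle)_+$. The identity $\langle x,u\rangle=\gamma$ and the row sum bound give
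$$\langle u,\theta^+\rangle=(1-\eta\mu)\langle u,\theta\rangle+\eta\lambda\gamma N(\theta),\qquad N(\theta^+)\ge(1-\eta L)N(\theta).$$
Summing over $\tau$ steps yields
$$Y_{n+1}\ge\rho S,\qquad S=\langle u,\theta^n\rangle+\frac{h\gamma}3N(\theta^n),\qquad h=1-\frac{\rho_L}\rho. \tag{15}$$
Here $1\ge h\ge1-e^{-(\kappa-1)\delta}\ge0.63(\kappa-1)\delta$.

*3) Rounding creates violations.* Condition on $\mathcal F_{n-1}$ and omit the index $n$ from weights and levels. Write $\theta^n=R_n(1,\zeta_2,\dots,\zeta_Z)$. The variables $\zeta_z$ are independent, with $\operatorname{Var}\zeta_z\le\Lambda_n/4$.

Fix $z$, and put $\bar\zeta=\mathbb E\zeta_z$ and $g_i=\operatorname{dist}(\bar\zeta,\mathbb Z/s_i)$. The normalized rounding error of client $i$ is centered and has at most two values, each of magnitude at least $g_i$. A convex function lies below its chord. Replacing this error by $g_i\varsigma_i$, with an independent uniform sign $\varsigma_i$, can therefore only decrease $\mathbb E|\zeta_z-y|$.

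We now use Khintchine's inequality $\mathbb E|\sum_jc_j\varsigma_j|\ge(\frac12\sum_jc_j^2)^{1/2}$ [18]. By symmetry, the constant term $\bar\zeta-y$ may also be given a random sign. Thus
$$\mathbb E|\zeta_z-y|\ge\frac12\Big(|\bar\zeta-y|+\Big(\sum_iw_i^2g_i^2\Big)^{1/2}\Big)\ge\frac12\Big(\sum_iw_i^2\operatorname{dist}(y,\mathbb Z/s_i)^2\Big)^{1/2}\ge2\gamma.$$
The middle step uses $\operatorname{dist}(y,\mathbb Z/s_i)\le g_i+|\bar\zeta-y|$ and $\sum_iw_i^2\le1$. Consequently,
$$W=N(\theta^n)/R_n=\sum_{z\ge2}(|\zeta_z-y|-\gamma)_+$$
satisfies $\mathbb EW\ge Z'\gamma$.

*4) Growth.* We have $Y_n=\mathbb E\langle u,\theta^n\rangle$ and $\zeta_z\le b+(|\zeta_z-y|-\gamma)_+$. Therefore
$$\frac{Y_n}{R_n}\le1+Z'yb+y\,\mathbb EW\le\frac{1+Z'y(b+\gamma)}{Z'\gamma}\,\mathbb EW\le\frac{11}{8Z'\gamma}\,\mathbb EW.$$
It follows that $\mathbb ES\ge(1+\frac8{33}hZ'\gamma^2)Y_n\ge(1+\nu)Y_n$. With (15), this proves the first part of (10).

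Finally, $S/R_n-1$ is a sum of nonnegative functions of the independent variables $\zeta_z$. Each function has Lipschitz constant at most $y+\gamma/3\le13y/12$. Hence $S\ge R_n$ and
$$\operatorname{Var}S\le R_n^2\Big(\frac{13y}{12}\Big)^2\frac{Z'\Lambda_n}4\le\frac{R_n^2\Lambda_n}{13}.$$
Substituting into (4) and using (15) proves the second part. ∎
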